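\documentclass[journal, a4paper, technote]{IEEEtran}

\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On McMillan's Theorem for Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Dalai and Leonardi. Consider a Markov source on a finite alphabet, all of whose symbols can occur, and a $D$-ary code with lengths $l_j$ that is uniquely decodable for this source. The theorem says that the matrix with entry $D^{-l_j}$ for each possible transition $i\to j$, and zero elsewhere, has spectral radius at most 1. We sort the encoded messages by their last source symbol and append one codeword. A comparison of weights then bounds every eigenvalue. The proof needs no matrix powers, no growth estimates and no Perron-Frobenius theory, and the source need not be irreducible.
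\end{abstract}

\section{Introduction}

Kraft \cite{kraft} showed that the word lengths of a $D$-ary prefix code satisfy $\sum_j D^{-l_j}\leq 1$. The reason can be given in one sentence: the codewords mark out disjoint subintervals of $[0,1)$, of lengths $D^{-l_j}$. McMillan \cite{mcmillan} extended the inequality to uniquely decodable codes, for which these intervals may overlap. His analytic argument was later replaced by that of Karush \cite{karush}, now standard, in which the sum is raised to a large power.

Dalai and Leonardi \cite{DL2005,DL2008} observed that a code only has to distinguish the sequences that the source can produce, and that such a code may violate Kraft's inequality. For a finite Markov source with transition matrix $\mathbf{P}$, all of whose symbols can occur, they found the necessary condition
\begin{equation}\label{eq:Q}
\rho(\mathbf{Q})\leq 1,\qquad
Q_{ij}=
\begin{cases}
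D^{-l_j} & \mbox{if } P_{ij}>0,\\
0 & \mbox{otherwise,}
\end{cases}
\end{equation}
where $\rho$ denotes the largest modulus of an eigenvalue. Their proof, written for irreducible $\mathbf{Q}$, combines Karush's method with the Perron-Frobenius theorem. Merhav \cite[Th.~1]{merhav} recently used the same two tools to prove the corresponding condition for information lossless finite state encoders.

Our purpose is to show that \eqref{eq:Q}, like Kraft's original inequality, follows from fitting disjoint sets into a set of finite size. Section~\ref{sec:example} introduces these sets on an example. Section~\ref{sec:main} contains the proof and can be read on its own. Section~\ref{sec:remarks} treats other source models and traces the ingredients of the proof to their origins.

\section{An Illustrative Example}
\label{sec:example}

We borrow the example of \cite[Sec.~II]{DL2008}. The source has symbols $a,b,c,d$ and can start with any of them. After $a$ it can emit only $a$ or $c$, after $b$ only $b$ or $d$, and after $c$ or $d$ any symbol. The code is
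\begin{equation*}
a\to 0,\qquad b\to 1,\qquad c\to 01,\qquad d\to 10.
\end{equation*}
Its Kraft sum is $3/2$. Messages can nevertheless be decoded from left to right: a leading $00$, $11$, $01$ or $10$ shows that the next symbol is $a$, $b$, $c$ or $d$ respectively, and a single remaining bit is an $a$ or a $b$.

Let $M_a$ be the set of codes of the messages that end with $a$, and define $M_b,M_c,M_d$ likewise. Since decoding is possible, these sets are disjoint. The symbol $a$ either stands alone or follows one of $a,c,d$, so we have the disjoint union
\begin{equation*}
M_a=\{0\}\cup M_a0\cup M_c0\cup M_d0,
\end{equation*}
where $Mw$ denotes the set of strings $sw$ with $s\in M$. Thus $M_a$ contains copies of $M_a$, $M_c$ and $M_d$, one for each nonzero entry in column $a$ of $\mathbf{Q}$.

To measure these sets, fix $0<t<1$ and give each binary string of length $r$ the weight $(t/2)^r$. If $x_j$ is the total weight of $M_j$, the decomposition above and its analogue for $M_c$ read
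\begin{align*}
x_a&=(t/2)\,(1+x_a+x_c+x_d),\\
x_c&=(t/2)^2(1+x_a+x_c+x_d).
\end{align*}
By symmetry $x_b=x_a$ and $x_d=x_c$, and hence
\begin{equation*}
(x_a,x_b,x_c,x_d)=\frac{t}{(1-t)(2+t)}\left(1,1,\frac t2,\frac t2\right).
\end{equation*}
As $t\to1$, the direction of this vector tends to that of $(2,2,1,1)$, which is a left eigenvector of $\mathbf{Q}$ with eigenvalue~1. The weights themselves diverge, which explains why the factor $t$ is needed.

For a general source we will not have to compute the weights. It is enough that they are positive and finite.

\section{Kraft's inequality for constrained sources}
\label{sec:main}

\subsection{Definitions and earlier proofs}

Let $X=\{X_1,X_2,\ldots\}$ be a Markov source on $\{1,\ldots,m\}$ with transition matrix $\mathbf{P}$ and any initial distribution. A \emph{message} is a nonempty finite sequence with which the output of $X$ begins with positive probability. The only property of the source that matters is that a message ending with $i$ can be extended by $j$ whenever $P_{ij}>0$.

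We take the alphabet to consist of symbols that occur in some message. This convention is implicit in \cite{DL2008}, whose proof counts every symbol as a possible first symbol. It cannot be omitted, since decodability puts no restriction on codewords that are never used.

Symbol $j$ is assigned a $D$-ary word $w_j$ of length $l_j=l(w_j)$, and the code of a message is the concatenation of the words of its symbols. We write $L=\max_j l_j$.

\begin{definition}[\cite{DL2008}]
The code is \emph{uniquely decodable for $X$} if distinct messages have distinct codes.
\end{definition}

The proofs in \cite{DL2005,DL2008,merhav} all go through three stages:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item powers of $\mathbf{Q}$ are expanded as sums over sequences of $k$ symbols;
\item these sums are regrouped by code length and bounded by a linear function of $k$;
\item the Perron-Frobenius theorem shows that they would grow exponentially in $k$ if $\rho(\mathbf{Q})>1$.
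\end{enumerate}
One can lighten (c) by using $\rho(\mathbf{Q})^k\leq\|\mathbf{Q}^k\|$ for an operator norm, but the expansion, the regrouping and the comparison of growth rates remain. Alternatively, as noted in \cite{DL2008}, one can appeal to Shannon's capacity formula for finite state channels \cite[Th.~1]{shannon}, which moves the work into the proof of that formula.

The proof below replaces (a) and (b) by one inclusion of sets, weighed with a geometric series, and (c) by the triangle inequality.

\subsection{A one-step proof for Markov sources}

\begin{thm}[Dalai and Leonardi {\cite[Th.~2]{DL2008}}]\label{th:main}
Let $X$ be a Markov source on a finite alphabet, each symbol of which occurs in some message. If a code is uniquely decodable for $X$, then the matrix $\mathbf{Q}$ of \eqref{eq:Q} satisfies $\rho(\mathbf{Q})\leq1$.
\end{thm}

\begin{IEEEproof}
Fix $0<t<1$ and give each $D$-ary string of length $r$ the weight $(t/D)^r$. All strings together weigh $\sum_{r\geq0}t^r<\infty$. Let $M_j$ be the set of codes of the messages ending with $j$, and let $x_j$ be its total weight, so that $0<x_j<\infty$.

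By unique decodability the sets $M_i$ are disjoint. For fixed $j$, the sets $M_iw_j=\{sw_j: s\in M_i\}$ with $P_{ij}>0$ are therefore disjoint subsets of $M_j$. Taking weights,
\begin{equation}\label{eq:packing}
x_j\;\geq\sum_{i:\,P_{ij}>0}x_i\,(t/D)^{l_j}\;\geq\; t^{L}\sum_i x_iQ_{ij}.
\end{equation}
If $\mathbf{Q}v=\lambda v$ for a nonzero complex vector $v$, then \eqref{eq:packing} and the triangle inequality give
\begin{equation}\label{eq:eigen}
\sum_j x_j|v_j|\geq t^L\sum_{i,j}x_iQ_{ij}|v_j|\geq t^L|\lambda|\sum_i x_i|v_i|.
\end{equation}
The same positive sum appears at both ends, so $t^L|\lambda|\leq1$. Letting $t\to1$ gives $|\lambda|\leq 1$.
\end{IEEEproof}

\section{Some Further Remarks}
\label{sec:remarks}

\begin{rem}[Unconstrained sources]
When every sequence is a message, a single set suffices. Let $M$ be the set of all concatenations of codewords. The sets $Mw_1,\ldots,Mw_m$ are disjoint subsets of $M$. Taking weights and dividing by the weight of $M$ gives $\sum_j(t/D)^{l_j}\leq1$, and $t\to1$ gives McMillan's theorem. The sets $Mw_j$ thus play the part of the disjoint intervals of a prefix code.
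\end{rem}

\begin{rem}[Sources in Mealy form]
A version for sources that emit their symbols on transitions is stated in \cite[Th.~3]{DL2008}. Such a source has finitely many states, and a set $O_{ij}\subseteq\{1,\ldots,m\}$ of symbols that it can emit in moving from state $i$ to state $j$. A \emph{transition} is a triple $(i,h,j)$ with $h\in O_{ij}$, and a \emph{path} is a sequence of consecutive transitions. The messages are the outputs of the nonempty paths that start at a possible initial state.

We call the model \emph{lossless}, as in constrained coding \cite[Sec.~II]{roth-siegel}, if distinct paths with the same first state and the same last state have distinct outputs. This holds in particular when a state and an emitted symbol determine the next state, as in Gallager's model \cite{gallager}, to which \cite{DL2008} refers. The condition is not written in the statement in \cite{DL2008}, but it cannot simply be dropped. With two states, $O_{ij}=\{1,2\}$ for all $i,j$, and binary codewords $0$ and $1$, the code is uniquely decodable, while the matrix below has all entries 1 and spectral radius~2.

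\begin{thm}\label{th:mealy}
Let $X$ be given by a lossless finite state model in which every state can be reached from a possible initial state. If a code is uniquely decodable for $X$, then the matrix with entries $Q_{ij}=\sum_{h\in O_{ij}}D^{-l_h}$ satisfies $\rho(\mathbf{Q})\leq1$.
\end{thm}

\begin{IEEEproof}
Let $\mathbf{Q}v=\lambda v$ with $v_{i_0}\neq0$. Two distinct nonempty paths from $i_0$ to a state $j$ have distinct codes, because they emit distinct messages when both are preceded by a fixed path from an initial state to $i_0$.

Let $M_j$ be the set of codes of the paths from $i_0$ to $j$, including the empty path if $j=i_0$, and let $x_j$ be its weight as before. For fixed $j$, the sets $M_iw_h$, one for each transition $(i,h,j)$, are subsets of $M_j$. They are disjoint, since they come from paths with different last transitions. Hence $x_j\geq t^L\sum_i x_iQ_{ij}$, and \eqref{eq:eigen} follows. As $x_{i_0}\geq1$, the sum $\sum_jx_j|v_j|$ is positive. So $t^L|\lambda|\leq1$ for all $0<t<1$, and $|\lambda|\leq1$.
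\end{IEEEproof}
\end{rem}

\begin{rem}[Finite state encoders]
Karush's method only compares sequences with the same number of symbols, and the present method can be made to do the same. Attach a possibly empty word $w$ to each transition of a finite directed graph, and let $Q_{ij}$ be the sum of $D^{-l(w)}$ over the transitions from $i$ to $j$. Assume only that a path is determined by its two end states, its number $k$ of transitions and its code $s$.

In the last proof, let $M_j$ now consist of the pairs $(k,s)$ of the paths from $i_0$ to $j$, and give such a pair the weight $t^k(t/D)^{l(s)}$. All pairs together weigh $(1-t)^{-2}$. Different last transitions again give disjoint subsets of $M_j$, and appending a transition multiplies the weight by $t\,(t/D)^{l(w)}$. Thus \eqref{eq:eigen} holds with $t^{L+1}$ in place of $t^L$, and $\rho(\mathbf{Q})\leq1$. Applied to the state diagram of an information lossless encoder, this is \cite[Th.~1]{merhav}.
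\end{rem}

\begin{rem}[McMillan's original argument]
The tools used here are classical. The number $x_j$ is the length generating function of $M_j$ evaluated at $t/D$. The convergence of such series for $|z|<1/D$ is the basis of McMillan's own proof \cite{mcmillan}, which identifies the generating function of all concatenations with $1/(1-\sum_jz^{l_j})$ and concludes that the denominator has no zero in that disc. Remark~1 is essentially a real variable form of that argument, and generating functions are used systematically in the theory of codes \cite{BPR}. Likewise, the passage from \eqref{eq:packing} to a bound on the eigenvalues is the elementary half of the Collatz-Wielandt bounds (see \cite[Ch.~8]{horn-johnson}), which \eqref{eq:eigen} proves in full.

What this note adds is the observation that the two fit together directly. Unique decodability supplies the test vector for the eigenvalue bound through the inclusions $M_iw_j\subseteq M_j$, so the generating functions never have to be computed or related to the powers of $\mathbf{Q}$.
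\end{rem}

\begin{thebibliography}{11}

\bibitem{kraft}
L.~G. Kraft,
``A device for quantizing, grouping, and coding amplitude-modulated pulses,''
M.S. thesis, Dept. of Electrical Engineering, MIT, Cambridge, Mass., 1949.

\bibitem{mcmillan}
B.~McMillan,
``Two inequalities implied by unique decipherability,''
{\em IRE Trans. Inform. Theory}, vol. IT-2, pp. 115--116, 1956.

\bibitem{karush}
J.~Karush,
``A simple proof of an inequality of McMillan,''
{\em IRE Trans. Inform. Theory}, vol. IT-7, p. 118, 1961.

\bibitem{DL2005}
M.~Dalai and R.~Leonardi,
``Non prefix-free codes for constrained sequences,''
in {\em Proc. IEEE Intern. Symp. on Inform. Theory}, 2005, pp. 1534--1538, arXiv:cs/0506036.

\bibitem{DL2008}
M.~Dalai and R.~Leonardi,
``On unique decodability,''
{\em IEEE Trans. Inform. Theory}, vol. 54, 2008, arXiv:0809.1043.

\bibitem{merhav}
N.~Merhav,
``Generalized forms of the Kraft inequality for finite-state encoders,''
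arXiv:2601.16594, 2026.

\bibitem{shannon}
C.~E. Shannon,
``A mathematical theory of communication,''
{\em Bell Syst. Tech. J.}, vol. 27, pp. 379--423 and 623--656, 1948.

\bibitem{roth-siegel}
R.~M. Roth and P.~H. Siegel,
``Variable-length constrained coding and Kraft conditions: The parity-preserving case,''
arXiv:2005.05455, 2020.

\bibitem{gallager}
R.~G. Gallager,
{\em Information Theory and Reliable Communication},
Wiley, New York, 1968.

\bibitem{BPR}
J.~Berstel, D.~Perrin, and C.~Reutenauer,
{\em Codes and Automata},
Cambridge University Press, 2010.

\bibitem{horn-johnson}
R.~A. Horn and C.~R. Johnson,
{\em Matrix Analysis},
Cambridge University Press, 1985.

\end{thebibliography}

\end{document}
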